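# A simpler proof of privacy for approximate smooth sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Nguyen, Halappanavar, Srinivasan and Vullikanti (NeurIPS 2023) says that a query can be released privately with Laplace noise when both the query and its smooth sensitivity are only approximated. We give a one-page proof from the definitions. It rests on one observation: the inequality that bounds the change in the estimate also bounds the change in the noise scale. The theorem is false with its printed constants, as we show by a counterexample. We prove its conclusion for the same mechanism, with the optimal constant in the hypothesis, and this covers the parameters used in the authors' own algorithm. As an application, we give a short proof of their running time bound for approximating the smooth sensitivity of the triangle count.

## 1 Introduction

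Differential privacy (DP) is usually achieved by adding noise proportional to the sensitivity of a query. For subgraph counts the worst-case sensitivity is large, and the smooth sensitivity $S^*_{f,\beta}$ of Nissim et al. [11] often allows far less noise. On large networks, however, both the count and its smooth sensitivity are expensive to compute.

Nguyen et al. [10] proposed approximating both. Given an estimate $A_f$ of $f$ within a factor $1\pm\alpha_1$, and an overestimate $\tilde S_{f,\beta}$ of $S^*_{f,\beta}$ within a factor $e^\gamma$, their mechanism releases

$$A(D)=A_f(D)+\mathrm{Lap}\left(\frac{8\alpha_1A_f(D)+4\tilde S_{f,\beta}(D)}{\epsilon}\right).\tag{1}$$

Suppose the two estimates fail with probabilities at most $\delta_1$ and $\delta_2$. Theorem 1 of [10] states that if $2\alpha_1=\beta=\gamma=8\epsilon/\ln(2/\delta)$, then

$$A\text{ is }\left(\epsilon,\ \tfrac{e^{\epsilon/2}+1}{2}\delta+2\delta_1+2\delta_2\right)\text{-DP}.\tag{2}$$

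Its proof uses three auxiliary functions and five lemmas. This note makes the following contributions.

- We give a short, self-contained proof of (2), with a smaller additive term, whenever $2\alpha_1+\beta+\gamma\le\frac{3\epsilon}{4\ln(2/\delta)}$ (Theorem 1). It holds for every $\epsilon>0$ and $0<\delta<1$. The condition is met by the choice $4\alpha_1=\beta=\gamma=\frac{\epsilon}{6\ln(2/\delta)}$ in Algorithm 3 of [10].

- We show that the constant $3/4$ cannot be increased (Corollary 1). In particular, **Theorem 1 of [10] is false with its printed constants**, so the change of hypothesis is necessary. At the printed constants, Theorem 1 below gives an additive term of order $\delta^{1/32}$ for fixed $\epsilon$, and this exponent is exact.

- We obtain the approximation guarantee and running time of Theorem 2 of [10], for triangles, with a different algorithm that needs one sampling loop and one Chernoff bound (Theorem 2).

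## 2 Related Work

We discuss only the work closest to the proofs. Nissim et al. [11] introduced smooth sensitivity and analyzed it through *admissible* noise, which tolerates small shifts and dilations. Blocki et al. [2] treated approximate queries of small global sensitivity. They introduced a noise scale that is affine in the estimate, and showed that it is a smooth upper bound on the local sensitivity of a clipped estimator. Nguyen et al. [10] extended this argument to approximate smooth sensitivity. Tětek [12] gave a different approach for estimators with concentrated error and small global sensitivity.

| | Parameters, with $L=\ln(2/\delta)$ | Cost of failed estimates | Status |
|---|---|---|---|
| Theorem 1 of [10] | $2\alpha_1=\beta=\gamma=8\epsilon/L$ | $2\delta_1+2\delta_2$ | False |
| Lemma 14 of [10], with the Laplace parameters of [11] | $4\alpha_1+\beta+\gamma\le\epsilon/(2L)$ | $2\delta_1+2\delta_2$ | Implied by the next row |
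| Theorem 1 here | $2\alpha_1+\beta+\gamma\le3\epsilon/(4L)$ | $\delta_1+\delta_2$ | Optimal constant |

Table 1: Privacy statements for mechanism (1).

Bun and Steinke [4, Theorem 34] compare two Laplace densities directly, treating shift and dilation together. Our density calculation is a variant of theirs. Cumings-Menon [6] also sharpens the Laplace parameters, and [7, 15] design other noise distributions. We use the hypothesis testing form of DP [14, 8]. That a failure probability need only be paid once is also known, for example from approximate concentrated DP [3].

The shortest earlier route we know inserts the bound of [4] into the proof in [10]. That route still needs the clipped functions, a separate step to remove the clipping, and two chains of inequalities, one for sensitivity and one for smoothness [10, Lemma 13]. The new step here is Lemma 1. It measures differences against the *sum* of the two noise scales, and smoothness then follows from the sensitivity bound by the triangle inequality. No clipping or admissibility is needed.

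For triangles, [10] uses diamond sampling [1] with a geometric search for the sample size. We keep the idea of a geometric search but sample wedges, following Cohen and Lewis [5]. Lorenzen and Pham [9] showed earlier, for inner product search, that wedges have sample bounds at least as good as those of diamonds.

## 3 Preliminaries

**Differential privacy.** Datasets carry a symmetric neighbor relation $\sim$, with path distance $d(\cdot,\cdot)$. Two graphs on the same node set are neighbors if they differ in one edge.

**Definition 1.** *A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in O]\le e^\epsilon\Pr[M(D')\in O]+\delta$ for all $D\sim D'$ and all measurable $O$. Equivalently,*

$$\Pr[M(D)\notin O]+e^\epsilon\Pr[M(D')\in O]\ge1-\delta.\tag{3}$$

**Definition 2.** *(Smooth sensitivity [11]) Let $LS_f(D)=\max_{D'\sim D}|f(D)-f(D')|$. For $\beta>0$, let $S^*_{f,\beta}(D)=\max_{D'}e^{-\beta d(D,D')}LS_f(D')$.*

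The privacy proof uses only two immediate consequences: $LS_f\le S^*_{f,\beta}$, and $S^*_{f,\beta}(D)\le e^\beta S^*_{f,\beta}(D')$ for $D\sim D'$.

**Definition 3.** *(Approximations [10]) Let $\alpha_1,\gamma\ge0$, and consider the conditions*

$$(1-\alpha_1)f(D)\le x\le(1+\alpha_1)f(D),\qquad S^*_{f,\beta}(D)\le s\le e^\gamma S^*_{f,\beta}(D).$$

*A randomized algorithm $A_f$ is an $(\alpha_1,\delta_1)$-approximation to $f$ if, for each $D$, its output $x$ satisfies the first with probability at least $1-\delta_1$. Likewise, $\tilde S_{f,\beta}$ is a $(\gamma,\delta_2)$-upper approximation to $S^*_{f,\beta}$ if its output $s$ satisfies the second with probability at least $1-\delta_2$. We call $(x,s)$ **accurate** for $D$ if both conditions hold.*

Queries are nonnegative, as the first condition forces whenever $\alpha_1>0$. The two algorithms may share randomness.

**Laplace noise.** $\mathrm{Lap}(b)$ has density $e^{-|y|/b}/(2b)$, and $\mathrm{Lap}(0)=0$. The noise in (1) uses fresh randomness. If a failed estimate makes the scale negative, the mechanism may output anything.

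## 4 Approximate smooth sensitivity with the optimal constant

Throughout this section $\epsilon>0$, and

$$\lambda=2\alpha_1+\beta+\gamma .$$

We first show that accurate estimates on neighboring datasets give Laplace distributions with close centers and close scales.

**Lemma 1.** *Let $\alpha_1\le1$ and $D\sim D'$. Let $(x,s)$ be accurate for $D$ and $(x',s')$ be accurate for $D'$. Put $b=(8\alpha_1x+4s)/\epsilon$ and $b'=(8\alpha_1x'+4s')/\epsilon$. Then*

$$|x-x'|\le\frac\epsilon8(b+b')\qquad\text{and}\qquad|b-b'|\le\frac\lambda2(b+b').$$

*Proof.* Both $s$ and $s'$ are at least $|f(D)-f(D')|$, so

$$(1-\alpha_1)x-(1+\alpha_1)x'\le(1-\alpha_1^2)\bigl(f(D)-f(D')\bigr)\le\frac{s+s'}2 .$$

Rearranging and using symmetry gives $|x-x'|\le\alpha_1(x+x')+\frac{s+s'}2=\frac\epsilon8(b+b')$.

Each of $s,s'$ is at most $e^{\beta+\gamma}$ times the other, so $|s-s'|\le\tanh\bigl(\frac{\beta+\gamma}2\bigr)(s+s')\le\frac{\beta+\gamma}2(s+s')$. Since $\frac4\epsilon(s+s')\le b+b'$, the first bound now gives

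$$|b-b'|\le\frac{8\alpha_1}\epsilon|x-x'|+\frac4\epsilon|s-s'|\le\Bigl(\alpha_1+\frac{\beta+\gamma}2\Bigr)(b+b').\qquad\square$$

**Theorem 1.** *Let $A_f$ be an $(\alpha_1,\delta_1)$-approximation to $f$, and let $\tilde S_{f,\beta}$ be a $(\gamma,\delta_2)$-upper approximation to $S^*_{f,\beta}$. Then mechanism (1) is $(\epsilon,\delta_0+\delta_1+\delta_2)$-DP, where*

$$\delta_0=\exp\Bigl(\frac\epsilon2-\frac{3\epsilon}{4\lambda}\Bigr).$$

*In particular, if $0<\delta<1$ and $\lambda\le\frac{3\epsilon}{4\ln(2/\delta)}$, then $\delta_0\le e^{\epsilon/2}\delta/2$ and (2) holds.*

*Proof.* We may assume $\delta_0+\delta_1+\delta_2<1$, so that $\lambda<3/2$. Put $\rho=\frac{2\lambda}{2-\lambda}$ and $K=\frac{3\epsilon}{4\rho}$. Then $\delta_0=e^{\epsilon/8-K}$.

Fix $D\sim D'$, a measurable set $O$, and accurate pairs as in Lemma 1. We claim that

$$\Pr[x+\mathrm{Lap}(b)\notin O]+e^\epsilon\Pr[x'+\mathrm{Lap}(b')\in O]\ge1-\delta_0.\tag{4}$$

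If either scale is zero, Lemma 1 gives $b=b'=0$ and $x=x'$, so (4) holds. Otherwise let $p,p'$ be the two densities, and let $r=b/b'$. Lemma 1 gives

$$\max(r,1/r)\le1+\rho\qquad\text{and}\qquad\frac{|x-x'|}{b'}\le\frac\epsilon4+\frac\epsilon8(r-1).$$

Hence, at the point $y=x+bz$,

$$\frac{e^\epsilon p'(y)}{p(y)}=r\exp\Bigl(\epsilon+|z|-\frac{|x-x'+bz|}{b'}\Bigr)\ge r\exp\Bigl(\rho K-(r-1)\bigl(|z|+\tfrac\epsilon8\bigr)\Bigr).$$

- If $r\ge1$, the right side is at least $1$ when $|z|\le K-\epsilon/8$. This event has probability $1-\delta_0$ under $p$.
- If $r<1$, the right side is everywhere at least $\frac{1+\rho K}{1+\rho}\ge\min(1,K)\ge1-e^{-K}\ge1-\delta_0$.

In both cases $\int\min(p,e^\epsilon p')\ge1-\delta_0$. The left side of (4) is at least this integral, which proves the claim.

Now let $\mathcal E$ and $\mathcal E'$ be the events that independent runs on $D$ and $D'$ produce accurate pairs. Averaging (4) over these pairs gives

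$$\Pr[A(D)\notin O\mid\mathcal E]+e^\epsilon\Pr[A(D')\in O\mid\mathcal E']\ge1-\delta_0 .$$

Each unconditional probability is at least $1-\delta_1-\delta_2$ times the conditional one. Since $(1-\delta_1-\delta_2)(1-\delta_0)\ge1-\delta_0-\delta_1-\delta_2$, the theorem follows from (3). $\square$

**Optimality.** The privacy proof is now complete. The next example shows that its exponent is the right one.

**Lemma 2.** *For all $\epsilon,\beta>0$ and $\alpha_1,\gamma\ge0$, there are a graph query and approximations with $\delta_1=\delta_2=0$ for which mechanism (1) is $(\epsilon,\delta^*)$-DP only if*

$$\delta^*\ge\frac{1-e^{-\lambda}}{2e}\exp\Bigl(-\frac{3\epsilon}{4\lambda}\Bigr).$$

*Proof.* On graphs with $n\ge3$ nodes, let $f(G)$ be $0$, $1$ or $1+e^\beta$ according as $G$ has no edge, one edge or more. Let $G_0$ be empty and let $G_1$ have one edge. Their local sensitivities are $1$ and $e^\beta$, and no graph has local sensitivity above $e^\beta$. So $S^*_{f,\beta}(G_0)=1$ and $S^*_{f,\beta}(G_1)=e^\beta$.

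Take $A_f=f$. Let $\tilde S_{f,\beta}$ equal $S^*_{f,\beta}$ at $G_0$ and $e^\gamma S^*_{f,\beta}$ elsewhere. The noise scales are $b_0=4/\epsilon$ and $b_1=(2\alpha_1+e^{\beta+\gamma})b_0\ge(1+\lambda)b_0$. For $z=1+\frac{3\epsilon}{4\lambda}$ and $O=[1+b_1z,\infty)$,

$$\Pr[A(G_1)\in O]=\tfrac12e^{-z},\qquad e^\epsilon\Pr[A(G_0)\in O]\le\tfrac12e^{3\epsilon/4-(1+\lambda)z}=\tfrac12e^{-z-\lambda}.$$

Subtracting gives the bound. $\square$

**Corollary 1.** *Fix $\epsilon>0$ and $c>3/4$. For all sufficiently small $\delta$, and all parameters with $\lambda=c\epsilon/\ln(2/\delta)$, conclusion (2) fails for some query and approximations.*

*Proof.* The bound of Lemma 2 has order $\delta^{3/(4c)}/\ln(2/\delta)$, which is not $O(\delta)$. $\square$

The printed constants of [10] have $c=24$. At $\epsilon=1$ and $\delta=10^{-6}$, statement (2) promises an additive term below $1.4\times10^{-6}$ in this example, whereas Lemma 2 requires more than $0.09$. The error is in Lemma 11 of [10], which lets the dilation tolerated by $\mathrm{Lap}(2k)$ grow like $k^2$. Rescaling a distribution does not change the dilations it tolerates.

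### 4.1 Application: the smooth sensitivity of the triangle count

Let $G=(V,E)$ have $n$ nodes and $m\ge2$ edges, with neighborhoods $N(i)$ and degrees $d(i)$. There are $w(i)=\sum_{k\in N(i)}d(k)$ walks of length two starting at $i$. The parameter that governs the running time in [10] is $\|W\|_1=\sum_id(i)w(i)$.

For $i\ne j$, let $a_{ij}=|N(i)\cap N(j)|$, and let $\sigma_{ij}=d(i)+d(j)-2\cdot\mathbf 1[ij\in E]$ count the edges leaving $\{i,j\}$. Toggling the edge $ij$ changes the triangle count by $a_{ij}$. The smooth sensitivity of the count is therefore [11]

$$S^*=\max_{i\ne j}\phi(a_{ij},\sigma_{ij}),\qquad\phi(a,\sigma)=\max_{t\in\mathbb Z_{\ge0}}e^{-\beta t}\min\Bigl\{a+t,\Bigl\lfloor\frac{\sigma+t}2\Bigr\rfloor,n-2\Bigr\}.\tag{5}$$

Indeed, each term in the minimum bounds the number of common neighbors after $t$ edits. The minimum is attained by first spending one edit on each other node adjacent to exactly one of $i,j$, and then two on each node adjacent to neither.

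The function $\phi$ is nondecreasing in both arguments and $1$-Lipschitz in $a$. So it suffices to estimate every $a_{ij}$ to within an additive error $h$. Algorithm 1 halves $h$ until this error is small enough.

> **Algorithm 1** Approximate smooth sensitivity of the triangle count
>
> **Input:** $G,\beta,\gamma,\delta$. **Output:** an estimate of $S^*$.
>
> 1. Set $\kappa=3\ln(2m^3/\delta)$.
> 2. For $h=m,m/2,m/4,\dots$, while $h\ge1$:
>    - For each $i$ with $d(i)>h$, draw $R_i=\lceil\kappa\, d(i)w(i)/h^2\rceil$ independent uniform walks of length two from $i$. Let $x_{ij}$ be $w(i)$ times the fraction that end at $j$. All other $x_{ij}$ are $0$.
>    - Let $X=\max_{i\ne j}\phi(x_{ij},\sigma_{ij})$. If $X+h\le e^\gamma(X-h)$, return $X+h$.
> 3. Enumerate all walks of length two and return the exact value (5).

**Lemma 3.** *With probability at least $1-\delta$, every round of Algorithm 1 has $|X-S^*|\le h$.*

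*Proof.* It suffices to show $|x_{ij}-a_{ij}|\le h$ for all $i\ne j$. This is automatic if $d(i)\le h$ or $a_{ij}=0$. Otherwise, the number $B$ of walks that end at $j$ is binomial with mean $R_ia_{ij}/w(i)\le M:=R_id(i)/w(i)$.

The Chernoff bound for a binomial with mean at most $M$ states that $\Pr[|B-\mathbb EB|>\eta M]\le2e^{-\eta^2M/3}$ for $0<\eta\le1$. Taking $\eta=h/d(i)$ gives

$$\Pr[|x_{ij}-a_{ij}|>h]\le2e^{-\kappa/3}=\delta/m^3 .$$

There are at most $m$ rounds, and at most $m^2$ ordered pairs have $a_{ij}>0$. A union bound finishes the proof. $\square$

**Theorem 2.** *Let $\beta,\gamma>0$, $0<\delta<1$ and $\theta=\frac{e^{2\gamma}-1}{e^{2\gamma}+1}$. With probability at least $1-\delta$, Algorithm 1 returns a value in $[S^*,e^\gamma S^*]$ in time*

$$O\left(\frac{\|W\|_1\log(m/\delta)}{\theta^2(S^*)^2}+m+n\right).$$

*Proof.* Assume the event of Lemma 3. Step 3 is exact, and a value returned in step 2 satisfies $S^*\le X+h\le e^\gamma(X-h)\le e^\gamma S^*$.

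The test succeeds once $S^*+2h\le e^\gamma(S^*-2h)$. Since $\tanh(\gamma/2)\ge\theta/2$, this holds whenever $h\le\theta S^*/4$. Let $h^*$ be the last value of $h$. If $h^*=m$, no walk is drawn. Otherwise the test failed at $2h^*$, so $h^*>\theta S^*/8$.

When $d(i)>h$ we have $d(i)w(i)>h^2$, so rounding up at most doubles $R_i$. A round therefore draws at most $2\kappa\|W\|_1/h^2$ walks, and all rounds together draw $O(\kappa\|W\|_1/(h^*)^2)$. If step 3 is reached, then $h^*<1$, and its $\sum_iw(i)\le\|W\|_1$ walks fit the same bound. Appendix A shows that each walk costs $O(1)$ time after $O(m+n)$ preprocessing. $\square$

The leading term in Theorem 2 of [10] is $\|W\|_1\log\frac1{2\delta}\log m\big/\bigl(\theta^2\max_{i\ne j}a_{ij}^2\bigr)$. Since $S^*\ge\max_{i\ne j}a_{ij}$, the bound above is at least as good for $\delta\le1/4$. The output can be used as $\tilde S_{f,\beta}$ in Theorem 1.

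Theorem 2 is not an analysis of Algorithm 2 of [10]. That algorithm moves the maximum over pairs inside the minimum in (5), which can overestimate. For the disjoint union of $K_{2,4}$ and $K_{1,12}$, the local sensitivity at distance $t=4$ is $6$, while the exchanged formula gives $8$.

## 5 Conclusions and future work

Privacy with an approximate query and an approximate smooth sensitivity follows from two symmetric inequalities and one comparison of densities. The guarantee depends on $\alpha_1,\beta,\gamma$ only through $2\alpha_1+\beta+\gamma$, and the threshold $3\epsilon/(4\ln(2/\delta))$ for this quantity has the optimal constant. We have not examined the results of [10] on higher-order local sensitivity. It would be useful to know whether a similar argument shortens their analysis with approximate queries.

## A Details from Section 4.1

Real arithmetic and random draws have unit cost. As in Algorithm 4 of [10], we use both adjacency lists and lookups in the adjacency matrix.

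**Drawing walks.** Bucket sort the nodes by decreasing degree, so that those with $d(i)>h$ form a prefix. To draw a uniform walk from $i$, choose $k\in N(i)$ with probability $d(k)/w(i)$, and then choose a uniform neighbor of $k$. The alias method [13] samples from a distribution on $q$ points in $O(1)$ time after $O(q)$ setup, so all the tables together cost $O(m+n)$. Endpoints are tallied in one array, whose touched entries are reset after each $i$.

**Evaluating $\phi$.** For $t$ of a fixed parity, the minimum in (5) is piecewise affine with at most three pieces. On each piece, $e^{-\beta t}$ times the affine function has at most one turning point. The objective is thus monotone between $O(1)$ explicit points, and it decreases to $0$ after the last one. It suffices to test $t=0,1$ and the nearest nonnegative integers of each parity on either side of these points.

**Pairs that are never sampled.** Let $\sigma_{\max}=\max_{i\ne j}\sigma_{ij}$. By monotonicity, $X$ is the maximum of $\phi(0,\sigma_{\max})$ and the values $\phi(x_{ij},\sigma_{ij})$ with $i\ne j$ and $x_{ij}>0$. The same applies in step 3.

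To find $\sigma_{\max}$, scan the sorted list once for each $i$, stopping at the first non-neighbor $j\ne i$, if there is one. Every later node $j'$ has $\sigma_{ij'}\le d(i)+d(j)=\sigma_{ij}$. The scan for $i$ takes at most $d(i)+2$ steps, so the total is $O(m+n)$.
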